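\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\calD}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\FullCost}{FullCost}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tab}{Tab}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Var}{Var}

\title{Finite Expressions for High-Dimensional Semilinear Heat Equations:\\
Improved Cost and Two-Sided Bounds on Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

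\begin{abstract}
Liu and Yang proved that a multilevel Picard estimator with finite expression data approximates one value of the solution of a semilinear heat equation at cost $O(d^{4+\bar p(2+\delta/2)}\e^{-4-\delta})$. Here the data are continuous with growth exponent $p$, the nonlinearity is Lipschitz in the solution, and $\bar p\ge\max\{2,p\}$. Under the same hypotheses and in the same exact-arithmetic model, we lower the cost to $O(d^{1+p(1+\delta/2)}\e^{-2-\delta})$. We then pass to finite precision. When the nonlinearity does not depend on the space variable, we construct expressions of polynomial size that approximate the solution uniformly on a fixed ball, with no modulus of continuity assumed for the terminal condition. For bounded terminal data and $d\ge\e^{-4-\delta}$, the worst-case number of bits is $d\e^{-2}$ up to logarithmic factors. If the nonlinearity may depend on the space variable and $p=0$, it is $d\,e^{\Theta(1/\e)}$ at most, up to logarithmic factors, and $e^{\Omega(\min\{d,1/\e\})}$ at least. For $L^q$ approximation on the unit cube in the Kolmogorov setting of Liu and Yang, it is $(2+d/\nu)^{\Theta(\nu)}$, where $\nu=\lceil\log(2d/\e)\rceil$ is large and $d\ge\nu$.

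\noindent\textbf{Keywords.} finite expressions, semilinear heat equations, multilevel Picard methods, finite precision, metric entropy.
\end{abstract}

\section{Introduction}

Semilinear heat equations are a basic test case for high-dimensional approximation. Grid methods for them have a cost exponential in the dimension $d$. Multilevel Picard (MLP) methods instead compute a value of the solution to accuracy $\e$ from a number of random variables and data evaluations that is polynomial in $d$ and $\e^{-1}$ \cite{HJKNW}. Freezing the random variables gives neural networks of polynomial size \cite{HJKN,AJKP,MS}, and uniform estimates are known for the linear equation \cite{GGJKS}. These network theorems assume that the data already have approximations of polynomial size. For instance, the recent bound $O(d^{4+\delta}\e^{-3-\delta})$ of \cite{MS} concerns sums of ridge functions.

Liu and Yang \cite{LY} dispensed with this assumption by using finite expressions \cite{LiangYang} over a dictionary containing the activation $\sigma$ of \cite{SYZ}. For continuous data with growth exponent $p$ and a nonlinearity Lipschitz in the solution, their Theorem~3.1 gives an MLP estimator with root-mean-square error $\e$ at a point of bounded norm. Its cost, including the evaluation of the data expressions, is at most
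\begin{equation}\label{eq:LY}
 Cd^{4+\bar p(2+\delta/2)}\e^{-(4+\delta)},\qquad \bar p=2\max\{1,\lceil p/2\rceil\}.
\end{equation}
Their Theorem~4.1 gives deterministic approximations of polynomial cost on the unit cube. Both results use exact real arithmetic and leave out the cost of finding the expressions.

Two questions follow. The first is whether the large overhead of \eqref{eq:LY} over the underlying MLP method is needed. Networks with $O(d)$ parameters can approximate continuous functions to any accuracy \cite{Yar,CWW,LSYZ}, but the MLP analysis also requires a Lipschitz bound on the approximate nonlinearity. The fixed-size construction of \cite{LYZ} controls derivatives, but for $W^{2,\infty}$ targets and with width exponential in $d$. The second question is what remains true in finite precision. One real constant can store an arbitrarily large table, so a count of operations need not reflect the length of a formula; see \cite{KT,MX}.

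We show that the overhead can be removed, and we give upper and lower bounds on the number of bits.

Theorem~\ref{thm:main} keeps the hypotheses, dictionary and estimator of \cite[Theorem~3.1]{LY} and replaces \eqref{eq:LY} by
\[
 Cd^{1+p(1+\delta/2)}\e^{-(2+\delta)}.
\]
This is the order of the bound in \cite{HJKNW} on the random variables alone. For $p=0$, the cost falls from $d^{8+\delta}\e^{-4-\delta}$ to $d\e^{-2-\delta}$.

Theorem~\ref{thm:ball} treats nonlinearities $f(t,u)$. It gives one deterministic expression that is accurate on a whole ball. The expression uses neither $\sigma$ nor the sine, runs on words of polylogarithmic length, and, for a fixed radius, costs less than \eqref{eq:LY}. A variant can be constructed in polynomial time from point values of the data. For bounded terminal data and a fixed radius, the cost is $O(d\e^{-2}+\e^{-6-\delta})$. Theorem~\ref{thm:lower} shows that the order $d\e^{-2}$ is necessary in bits once $d\ge\e^{-2}$, and that polynomial size is possible exactly up to radius $O(\sqrt{\log d})$. Theorem~\ref{thm:xdep} shows that the restriction on $f$ is needed: for nonlinearities $f(t,x,u)$ and $d\ge1/\e$, the worst-case size is exponential in $1/\e$.

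Theorem~\ref{thm:cube} treats $L^q$ approximation on the unit cube for nonlinearities $f(u)$. At fixed accuracy, the worst-case size for the data class of \cite[Theorem~4.1]{LY} is $d^{\Theta(\log d)}$. That theorem therefore has no analogue with polynomially many bits, although quasi-polynomially many suffice even without its H\"older hypothesis.

The proofs combine several established tools. The data expressions use cell addresses and digit extraction, as in \cite{SYZ3,Yar,CWW}; we add an interpolation that preserves the Lipschitz constant at constant cost. On balls, a change of measure moves all dependence on $x$ out of the terminal condition and into explicit weights of the MLP recursion. Reusing samples through likelihood ratios is familiar from the stochastic mesh method \cite{BG}. We reduce the number of variables through the covariance of a gradient, as in \cite{CDW,DMN}, and obtain uniform bounds by the median trick \cite{NY}. On the cube, we repeatedly correct an auxiliary solution by sparse-grid functions \cite{Smolyak}. This step follows the idea of determining modes and nudging \cite{FP,AOT}.

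Section~\ref{sec:conv} fixes the conventions. Section~\ref{sec:heat} treats the exact-arithmetic model. Sections~\ref{sec:ball} and~\ref{sec:cube} treat finite precision on balls and on the cube.

\section{Conventions}\label{sec:conv}

Let $\sigma(z)=\dist(z,2\ZZ)$ for $z\ge0$ and $\sigma(z)=z/(1+|z|)$ for $z<0$. We use the dictionaries
\[
 \calD_*=\{+,-,\times,\max\{0,\cdot\},2^{(\cdot)}\},\qquad
 \calD_\sigma=\calD_*\cup\{/,\sin,\sigma\}.
\]
The second is the larger dictionary of \cite{LY}, and the first is contained in both dictionaries used there. As in \cite{LY}, an expression is a finite sequence of dictionary operations applied to inputs, real constants and earlier results, and $\Cost(\Phi)$ counts these operations. For a randomized estimator, $\FullCost$ also counts scalar Gaussian and uniform draws. The projection $\pi_{[a,b]}$ onto $[a,b]$ has bounded cost over $\calD_*$. We write $\pi_K=\pi_{[-K,K]}$, and $|\cdot|$ denotes the Euclidean norm.

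If all constants of $\Phi$ are dyadic rationals, $\Size(\Phi)$ is the length in bits of its list of instructions, with addresses and constants written in a fixed self-delimiting binary code. Otherwise $\Size(\Phi)=\infty$. There are fewer than $2^{S+1}$ strings of length at most $S$. Hence, in any norm,
\begin{equation}\label{eq:count}
 \begin{gathered}
 \text{among at least $2^J$ functions at mutual distances greater than $2\e$,}\\
 \text{one has no $\e$-approximation of size less than $J-1$.}
 \end{gathered}
\end{equation}
Our lower bounds use only \eqref{eq:count}, so they hold for every fixed dictionary and encoding.

For $\lambda\in\NN$, an expression over $\calD_*$ is \emph{$\lambda$-tame} on a set if its depth is at most $\lambda$ and all its constants, inputs and intermediate values on that set are bounded by $2^\lambda$.

\begin{lemma}\label{lem:round}
Let $\Phi$ be $\lambda$-tame on $D$ and let $0\le\beta\le2^{-3\lambda^2}$. In an evaluation at a point of $D$, perturb each input, each constant and the result of each operation by at most $\beta$. Then the output changes by at most $2^{3\lambda^2}\beta$.
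\end{lemma}
\begin{proof}
If the operands of an operation have errors at most $e\in[\beta,1]$, its perturbed result has error at most $(2^{\lambda+1}+2)e\le2^{\lambda+2}e$. For the exponential this uses $2^e-1\le e$. By induction, the error at depth $j\le\lambda$ is at most $2^{j(\lambda+2)}\beta\le2^{3\lambda^2}\beta\le1$.
\end{proof}

Thus words of $b=O(\lambda^2+\log\eta^{-1})$ bits suffice for an additional error $\eta\in(0,1]$. Rounding the constants gives an expression of size $O(\Cost(\Phi)(b+\log(d+\Cost(\Phi))))$.

Let $T>0$ and $L,p\ge0$. Our standing assumption, which is that of \cite[Theorem~3.1]{LY}, is that $f\colon[0,T]\times\RR^d\times\RR\to\RR$ and $g\colon\RR^d\to\RR$ are continuous and satisfy, with $0^0=1$,
\begin{equation}\label{eq:H}
 |f(t,x,0)|+|g(x)|\le L(1+|x|^p),\qquad |f(t,x,y)-f(t,x,y')|\le L|y-y'|.
\end{equation}
Let $W$ be a standard Brownian motion in $\RR^d$ and put $P_th(x)=\EE h(x+W_t)$. By \cite[Theorem~1.1]{HJKNW}, the problem $\partial_tu+\frac12\Delta u+f(t,x,u)=0$, $u(T,\cdot)=g$, has a unique continuous viscosity solution of polynomial growth, and
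\begin{equation}\label{eq:mild}
 u(t,\cdot)=P_{T-t}g+\int_t^TP_{s-t}\bigl[f(s,\cdot,u(s,\cdot))\bigr]\dd s.
\end{equation}
The formula $\nabla P_th(x)=t^{-1}\EE[h(x+W_t)W_t]$ and the Cauchy--Schwarz inequality in each direction give
\begin{equation}\label{eq:grad}
 |\nabla P_th|^2\le t^{-1}P_t(h^2).
\end{equation}
Constants $C,c>0$ may vary between occurrences. They depend only on the fixed parameters named in the statement being proved.

\begin{lemma}\label{lem:basic}
\textup{(i)} Let $u,\tilde u$ be the solutions for two pairs of data $(f,g)$ and $(\tilde f,\tilde g)$ of polynomial growth, with both nonlinearities $L$-Lipschitz in $y$. For $0\le t\le s\le T$,
\[
 |u-\tilde u|(t,\cdot)\le e^{L(s-t)}\Bigl(P_{s-t}|u-\tilde u|(s,\cdot)+\int_t^sP_{r-t}\bigl[|f-\tilde f|(r,\cdot,u(r,\cdot))\bigr]\dd r\Bigr).
\]
\textup{(ii)} Under \eqref{eq:H}, $|u(t,x)|\le C(1+|x|+\sqrt d)^p$ with $C=C(T,L,p)$. For $t\le T/2$, the function $u(t,\cdot)$ is $C^1$ and its gradient obeys a bound of the same form.
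\end{lemma}
\begin{proof}
For (i), subtract the mild equations on $[t,s]$ and use $|f(u)-\tilde f(\tilde u)|\le|f-\tilde f|(u)+L|u-\tilde u|$. Then apply Gr\"onwall's inequality to $r\mapsto P_{r-t}[|u-\tilde u|(r,\cdot)](x)$. The first bound in (ii) follows from (i), with zero data in the role of $(f,g)$, and Gaussian moment bounds. For the second, differentiate \eqref{eq:mild} using \eqref{eq:grad}; the singularity $(s-t)^{-1/2}$ is integrable.
\end{proof}

\section{Semilinear heat equations in the unit-cost model}\label{sec:heat}

We construct data expressions that cost no more to evaluate than a Brownian increment costs to sample. Fix $B\ge0$ and $\xi\in\RR^d$ with $|\xi|\le B$. Put $X_s=\xi+W_s$, and write $\norm{V}_2=(\EE V^2)^{1/2}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}, and let $\delta,\eta>0$ and $\e\in(0,1]$. There are continuous finite expressions $\tilde f,\tilde g$ over $\calD_\sigma$ with the following properties.
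\begin{enumerate}
\item[\textup{(i)}] $\Cost(\tilde f)+\Cost(\tilde g)=O(d)$, with an absolute implied constant.
\item[\textup{(ii)}] $\tilde f$ is $L$-Lipschitz in $y$, and $|\tilde f(t,x,0)|+|\tilde g(x)|\le2L(1+|x|^p)$.
\item[\textup{(iii)}] $\norm{(g-\tilde g)(X_T)}_2+\int_0^T\norm{(f-\tilde f)(s,X_s,u(s,X_s))}_2\dd s\le\eta$.
\item[\textup{(iv)}] Let $\tilde U_{n,n}$ be the MLP estimator of \cite[Theorem~1.1]{HJKNW} with data $(\tilde f,\tilde g)$. For a level $n$ determined by $T,L,p,B,d,\e$,
\[
 \norm{u(0,\xi)-\tilde U_{n,n}(0,\xi)}_2\le\e,\qquad
 \FullCost\le Cd^{1+p(1+\delta/2)}\e^{-(2+\delta)},
\]
where $C$ depends only on $T,L,p,B,\delta$.
\end{enumerate}
\end{theorem}

Since $2L(1+|x|^p)\le4L(1+|x|^{\bar p})$, the data also satisfy the growth bound asserted in \cite[Theorem~3.1]{LY}.

\subsection{Approximation of the data}

\begin{lemma}\label{lem:gadgets}
Let $\theta\in(0,1/8)$, $\beta>0$ and $a_0,\dots,a_N\in\RR$. There are continuous expressions $\fl,\chi,\Tab\colon\RR\to\RR$ over $\calD_\sigma$, of cost bounded by an absolute constant, such that for $z\ge0$:
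\begin{enumerate}
\item[\textup{(i)}] $\fl(z)=\lfloor z\rfloor$ if $\dist(z,\ZZ)\ge\theta$;
\item[\textup{(ii)}] $\chi(z)\in[0,1]$, with $\chi(z)=0$ if $\dist(z,\ZZ)\le\theta$ and $\chi(z)=1$ if $\dist(z,\ZZ)\ge2\theta$;
\item[\textup{(iii)}] $|\Tab(j)-a_j|\le\beta$ for $j=0,\dots,N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\[
 \fl(z)=z-\tfrac12-\bigl(\sigma(z)-\tfrac12\bigr)\frac{\sigma(z+\theta)-\sigma(z)}{\theta},\qquad
 \chi(z)=\pi_{[0,1]}\Bigl(\frac{\sigma(2z)}{2\theta}-1\Bigr).
\]
On $[j,j+1-\theta]$ the difference quotient equals $(-1)^j$, and $\sigma(z)-\frac12=(-1)^j(z-j-\frac12)$. This gives (i). Part (ii) follows from $\sigma(2z)=2\dist(z,\ZZ)$.

For (iii), an affine change of the output and of $\beta$ reduces to $a_j\in[0,1]$. Take $b\in\NN$ and round $a_j$ down to $a_j'\in2^{1-b}\ZZ$. Set $w=\sum_i2^{-bi}a_i'$ and $\Tab(z)=\sigma(2^{bz}w)$. In $2^{bj}w$, the terms with $i<j$ are even integers, and those with $i>j$ sum to at most $2^{1-b}$. Hence $|\Tab(j)-a_j|\le2^{2-b}$, which is at most $\beta$ for large $b$.
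\end{proof}

\begin{lemma}\label{lem:data}
Assume \eqref{eq:H}. There are continuous expressions $f_m,g_m$, $m\in\NN$, satisfying parts \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main}, such that $g_m\to g$ almost everywhere and, for almost every $(t,x)$, $f_m(t,x,y)\to f(t,x,y)$ for all $y$.
\end{lemma}
\begin{proof}
If $L=0$, the data vanish. Otherwise set $J=2m^2$, $\theta=2^{-m-3}$ and $\beta=\theta L/(2m)$. Introduce the variables
\[
 z_0=Jt/T,\qquad z_i=m(\pi_m(x_i)+m)\quad(1\le i\le d),\qquad z=m(\pi_m(y)+m),
\]
all of which lie in $[0,J]$. Define a cutoff and an address by
\[
 \Gamma(t,x)=\prod_{i=0}^d\chi(z_i),\qquad I(t,x)=\sum_{i=0}^d(J+1)^{i+1}\fl(z_i).
\]
Where $\Gamma\ne0$, the number $I$ is a multiple of $J+1$ that identifies the grid cell containing $(t,x)$. Let $t_I$ be the initial time of this cell, and let $x_I$ be the point of the closed spatial cell nearest to the origin. Take a table with tolerance $\beta$ and entries
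\[
 a_{I+j}=(1-5\theta)f(t_I,x_I,-m+j/m),\qquad 0\le j\le J,
\]
and with unused entries equal to zero. With $\omega=\pi_{[0,1]}\bigl((\sigma(z)-2\theta)/(1-4\theta)\bigr)$, define
\[
 f_m=\Gamma\cdot\Bigl[(1-\omega)\Tab\bigl(I+2\fl(\tfrac{z+1}2)\bigr)+\omega\Tab\bigl(I+2\fl(\tfrac z2)+1\bigr)\Bigr].
\]
Define $g_m$ as $\prod_{i\ge1}\chi(z_i)$ times a second table, with tolerance $\beta$, that stores $g(x_I)$ at the address of the spatial cell. Both expressions are continuous and have cost $O(d)$.

Fix $(t,x)$ with $\Gamma\ne0$. If $\omega<1$, then $\dist((z+1)/2,\ZZ)>\theta$. If $\omega>0$, then $\dist(z/2,\ZZ)>\theta$. Thus each of the two floors is exact whenever its term has nonzero weight. For $z\in[j,j+1]$, the bracket is therefore a convex combination of $\Tab(I+j)$ and $\Tab(I+j+1)$, with weight $\omega$ on the odd one of $j,j+1$. Its Lipschitz constant in $z$ on this interval is at most
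\[
 \frac{(1-5\theta)L/m+2\beta}{1-4\theta}=\frac Lm.
\]
By continuity, $f_m$ is $L$-Lipschitz in $y$ on all of $\RR$. The point $y=0$ is a grid node and $|x_I|\le|x|$, so
\[
 |f_m(t,x,0)|+|g_m(x)|\le L(1+|x|^p)+2\beta\le2L(1+|x|^p).
\]

The set of $x_i\in[-m,m]$ with $\chi(z_i)\ne1$ has length at most $8m\theta$. The corresponding set of times has length at most $4T\theta$. These bounds are summable in $m$. By the Borel--Cantelli lemma, at almost every point all cutoffs equal $1$ for large $m$. At such points, convergence follows from the continuity of the data.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The law of $X_s$ is absolutely continuous for $s>0$, and the bounds in (ii) are uniform in $m$. By dominated convergence, the left side of (iii) for $(f_m,g_m)$ tends to zero. Choose $m$ so that it is at most $\min\{\eta,e^{-LT}\e/2\}$, and put $(\tilde f,\tilde g)=(f_m,g_m)$. By Lemma~\ref{lem:basic}(i), the corresponding solution satisfies $|u-\tilde u|(0,\xi)\le\e/2$.

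Put $a_n=e^{n/2}(1+2LT)^nn^{-n/2}$. The estimate \cite[Theorem~3.5]{HJKNW} states that
\[
 \norm{\tilde u(0,\xi)-\tilde U_{n,n}(0,\xi)}_2\le e^{LT}\Bigl[\norm{\tilde g(X_T)}_2+\Bigl(T\int_0^T\norm{\tilde f(s,X_s,0)}_2^2\dd s\Bigr)^{1/2}\Bigr]a_n.
\]
By (ii), this is at most $C_*d^{p/2}a_n$ with $C_*=C_*(T,L,p,B)\ge1$. Let $n\ge2$ be least with $C_*d^{p/2}a_n\le\e/2$. This proves the error bound. If $n\ge3$, minimality gives
\[
 (5n)^n\le(2C_*d^{p/2}/\e)^{2+\delta}\sup_{j\ge1}(5j+5)^{j+1}a_j^{2+\delta}.
\]
The supremum is finite, because the logarithm of its $j$th term is $-\frac\delta2j\log j+O(j)$. Hence $(5n)^n\le C(d^{p/2}/\e)^{2+\delta}$, and this also holds if $n=2$. Finally, \cite[Lemma~3.6]{LY} states that $\FullCost\le C(d+\Cost(\tilde f)+\Cost(\tilde g))(5n)^n$. Part (i) completes the proof.
\end{proof}

\section{Uniform approximation on balls in finite precision}\label{sec:ball}

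The tables of Section~\ref{sec:heat} use very long constants. We now avoid approximating $g$ altogether and store only finitely many of its values. For $B>0$ and $\e\in(0,1]$, set
\[
 A=(1+B+\sqrt d)^p,\qquad \Lambda=(2+B)e^{B^2/T}A/\e,\qquad k=\min\{d,\Lambda^2\}.
\]
In this section, an \emph{$\e$-approximation} is an expression $\Psi$ with $\sup_{|x|\le B}|u(0,x)-\Psi(x)|\le\e$.

\begin{theorem}\label{thm:ball}
Assume \eqref{eq:H}, suppose that $f=f(t,y)$ is independent of $x$, and let $\delta\in(0,1]$. There is $C=C(T,L,p,\delta)$ such that the following hold for all $d$, $B$ and $\e$.
\begin{enumerate}
\item[\textup{(i)}] There is an $\e$-approximation $\Psi$ over $\calD_*$ with
\[
 \Cost(\Psi)\le C(dk+k^2\Lambda^{2+\delta}),\qquad \Size(\Psi)\le C(dk+k^2\Lambda^{2+\delta})\log^4(d\Lambda).
\]
\item[\textup{(ii)}] A randomized algorithm outputs an expression over $\calD_*$ of cost at most $C(d\Lambda)^{2+\delta}$, which is an $\e$-approximation with probability at least $1/2$. It uses at most $C(d\Lambda)^{2+\delta}$ scalar operations, scalar random draws and point evaluations of $f$ and $g$.
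\end{enumerate}
In both parts, the error bound remains valid when the expression is evaluated in fixed-point arithmetic with words of $C\log^4(d\Lambda)$ bits.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $f=0$.
\begin{enumerate}
\item[\textup{(i)}] There are $c,\e_0,d_0>0$, depending only on $T,B$, such that for $d\ge d_0$ and $\e\le\e_0$ there is a continuous $g$ with $|g|\le1$ for which every $\e$-approximation has size at least $cd\min\{d,\e^{-2}\}$.
\item[\textup{(ii)}] There are absolute constants $c,\rho_0>0$ such that, if $\rho=\min\{d,B^2/T\}\ge\rho_0$, there is a continuous $g$ with $|g|\le1$ for which every $\frac14$-approximation has size at least $e^{c\rho}$.
\end{enumerate}
\end{theorem}

For $p=0$, $L\ge1$ and fixed $B$, the two theorems determine the worst-case size as $d\e^{-2}$, up to logarithmic factors, when $\e$ is small and $d\ge\e^{-4-\delta}$. For fixed $\e\le1/4$, they show that it is polynomial in $d$ if and only if $B=O(\sqrt{\log d})$.

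\begin{theorem}\label{thm:xdep}
Let $p=0$ and $L\ge1$, and allow $f$ to depend on $x$. There are $C,c,\e_0,d_0>0$, depending only on $T,L,B$, with the following properties. For all data satisfying \eqref{eq:H}, there is an $\e$-approximation over $\calD_*$ of size at most $de^{C/\e}\log^4(2d)$. For $d\ge d_0$ and $\e\le\e_0$, there are such data for which every $\e$-approximation has size at least $e^{c\min\{d,1/\e\}}$.
\end{theorem}

\subsection{Reduction of the number of variables}

\begin{lemma}\label{lem:active}
Under the assumptions of Theorem~\ref{thm:ball}, there are an integer $k'\le Ck$ and a matrix $E\in\RR^{d\times k'}$ with orthonormal columns such that $|u(0,x)-u(0,EE^\top x)|\le\e/4$ for $|x|\le B$.
\end{lemma}
\begin{proof}
Put $h=u(T/2,\cdot)$ and $\Sigma=\EE[\nabla h(W_{T/2})\nabla h(W_{T/2})^\top]$. Lemma~\ref{lem:basic}(ii) gives $\operatorname{tr}\Sigma\le CA^2$. Let the columns of $E$ be eigenvectors for the $k'$ largest eigenvalues of $\Sigma$. For $|x|\le B$, write $x'=EE^\top x$ and $z=x-x'$. Then $z^\top\Sigma z\le CA^2B^2/k'$.

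Since $f$ is independent of $x$, the translate $u(t,\cdot+z)$ solves the same equation. Lemma~\ref{lem:basic}(i) gives
\[
 |u(0,x)-u(0,x')|\le e^{LT}\int_0^1\EE|\langle z,\nabla h(x'+sz+W_{T/2})\rangle|\dd s.
\]
For $|b|\le B$, the density of $b+W_{T/2}$ relative to the law of $W_{T/2}$ has $L^2$ norm $e^{|b|^2/T}\le e^{B^2/T}$. As $|x'+sz|\le B$, the Cauchy--Schwarz inequality bounds the right side by
\[
 e^{LT}e^{B^2/T}(z^\top\Sigma z)^{1/2}\le C\e\Lambda/\sqrt{k'}.
\]
Take $k'=\min\{d,\lceil16C^2\Lambda^2\rceil\}$. If $k'=d$, the error is zero.
\end{proof}

\subsection{A weighted MLP recursion}

We modify the recursion of \cite{HJKNW} by inserting likelihood ratios and by letting the resolution of the nonlinearity grow with the level. The second change makes the cost of the nonlinearity comparable to that of the recursive calls.

Let $f(t,y)$ be continuous and $L$-Lipschitz in $y$, with $|f(t,0)|\le2L$. Let $a,y_0\in\RR^d$ and $\bar A\ge1$. Put $w_s=\exp(\langle a,W_s\rangle-|a|^2s/2)$, and let $\gamma_t$ be $e^{-|a|^2(T-t)}$ times the law of $y_0+2ta+W_t$. Suppose that a measurable function $v$ and a measurable random field $G$ satisfy, for all $t\in[0,T]$ and $y\in\RR^d$,
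\begin{gather}
 v(t,y)=\EE G(t,y)+\int_t^T\EE\bigl[w_{s-t}f(s,v(s,y+W_{s-t}))\bigr]\dd s,\label{eq:weighted}\\
 \int\EE[G(t,\cdot)^2]\dd\gamma_t\le\bar A^2,\qquad\int v(t,\cdot)^4\dd\gamma_t\le\bar A^4.\label{eq:moments}
\end{gather}
Fix an integer $M\ge2$. For $l\ge0$, let $f_l(t,\cdot)$ be the piecewise linear interpolant of $f(t,\cdot)$ at the nodes $j\bar AM^{-l/2}$, $|j|\le M^l$, extended by constants. Set $f_{-1}=0$ and $U_{-1}=U_0=0$. For $n\ge1$, define
\begin{equation}\label{eq:mlp}
 U_n(t,y)=\frac1{M^n}\sum_{i=1}^{M^n}G_i(t,y)+\sum_{l=0}^{n-1}\frac{T-t}{M^{n-l}}\sum_{i=1}^{M^{n-l}}V_{l,i}(t,y).
\end{equation}
All summands are independent. The $G_i$ are copies of $G$, and the $V_{l,i}$ are copies of
\[
 w_{S-t}\bigl[f_l(S,U_l(S,y+W_{S-t}))-f_{l-1}(S,U_{l-1}(S,y+W_{S-t}))\bigr],
\]
where $S$ is uniform on $[t,T]$ and $S,W,U_l,U_{l-1}$ are independent. Let $N_n$ count, with multiplicity, the samples of $G$, the terms $V_{l,i}$ and the interpolation nodes in the whole recursion.

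\begin{lemma}\label{lem:mlp}
For $\delta\in(0,1]$ there are $M,C$, depending only on $T,L,\delta$, with the following property. For every $R\ge1$ there is $n\le C\log(2R)$, depending only on $T,L,\delta,R$, such that $N_n\le CR^{2+\delta/2}$ and
\[
 \norm{U_n(0,y_0)-v(0,y_0)}_2\le e^{|a|^2T/2}\bar A/R.
\]
\end{lemma}
\begin{proof}
Completing the square gives $\EE[w_s^2h(y+W_s)]=e^{|a|^2s}\EE h(y+2sa+W_s)$ for $h\ge0$. Hence
\begin{equation}\label{eq:flow}
 \int\EE[w_{s-t}^2h(y+W_{s-t})]\,\gamma_t(\mathrm dy)=\int h\dd\gamma_s,\qquad t\le s.
\end{equation}
Let $e_l(t)$ and $D_l(t)$ be the norms of $U_l(t,\cdot)-v(t,\cdot)$ and $f_l(t,U_l(t,\cdot))-f(t,v(t,\cdot))$ in $L^2(\gamma_t\otimes\mathbb P)$. For $l\ge0$, the interpolant $f_l$ is $L$-Lipschitz and
\[
 |f_l-f|(t,z)\le L\bar AM^{-l/2}+L\max\{0,|z|-\bar AM^{l/2}\}\le L\bar AM^{-l/2}(1+z^2/\bar A^2).
\]
Since $\gamma_t$ has mass at most one, \eqref{eq:moments} gives
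\[
 D_l\le Le_l+2L\bar AM^{-l/2},\qquad D_{-1}\le3L\bar A,\qquad e_0\le\bar A.
\]

The expectations in \eqref{eq:mlp} telescope. The bias of $U_n(t,y)$ is therefore
\[
 \int_t^T\EE\bigl[w_{s-t}\bigl(f_{n-1}(s,U_{n-1})-f(s,v)\bigr)\bigr]\dd s,
\]
with $U_{n-1}$ and $v$ evaluated at $(s,y+W_{s-t})$. Bound the bias by Cauchy--Schwarz, add the variances of the independent summands, and use \eqref{eq:flow}. This yields
\[
 e_n(t)^2\le\frac{\bar A^2}{M^n}+T\int_t^TD_{n-1}^2\dd s+2T\sum_{l=0}^{n-1}M^{l-n}\int_t^T(D_l^2+D_{l-1}^2)\dd s.
\]
Thus $z_l=1+M^le_l^2/\bar A^2$ satisfies $z_n(t)\le C+CM\sum_{l<n}\int_t^Tz_l\dd s$, with $C$ independent of $M$. For $\zeta_n=\sup_te^{-M(T-t)}z_n(t)$, it follows that $\zeta_n\le C(1+\sum_{l<n}\zeta_l)$. Hence $\zeta_n\le C_1^{n+1}$ with $C_1=C_1(T,L)\ge1$. Since $\gamma_0$ is the point mass at $y_0$ with weight $e^{-|a|^2T}$,
\[
 \norm{U_n(0,y_0)-v(0,y_0)}_2^2\le e^{|a|^2T}\bar A^2\,C_1e^{MT}(C_1/M)^n.
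\]

Next, $N_n\le M^n+\sum_{l<n}M^{n-l}(7M^l+N_l+N_{l-1})$. The numbers $b_n=4+N_n/M^n$ therefore satisfy $b_n\le5+2\sum_{l<n}b_l$, so $N_n\le5(3M)^n$. Choose $M\ge2C_1$ with $3M\le(M/C_1)^{1+\delta/4}$, and take the least $n\ge1$ with $C_1e^{MT}(C_1/M)^n\le R^{-2}$. Then $(M/C_1)^n\le CR^2$, and all assertions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

\begin{proof}
For (i), take $E$ and $k'$ from Lemma~\ref{lem:active}. For (ii), take $E$ to be the identity and $k'=d$. We approximate $z\mapsto u(0,Ez)$ on the ball $\{|z|\le B\}$ of $\RR^{k'}$.

\medskip\noindent\emph{Step 1. Change of measure.}
Put $a=Ez/T$, $y_0=0$ and $v(t,y)=u(t,y+(T-t)a)$, so that $v(0,0)=u(0,Ez)$. Apply the identity $\EE h(y+sa+W_s)=\EE[w_sh(y+W_s)]$ to \eqref{eq:mild}. It gives \eqref{eq:weighted} with
\[
 G(t,y)=w_{T-t}\,g(y+W_{T-t}).
\]
By \eqref{eq:flow} and Lemma~\ref{lem:basic}(ii), condition \eqref{eq:moments} holds with $\bar A=CA$, uniformly in $z$. Apply Lemma~\ref{lem:mlp} with $R=64e^{B^2/(2T)}\bar A/\e\le C\Lambda$. For each $z$, Chebyshev's inequality shows that $U_n(0,0)$ is within $\e/8$ of $u(0,Ez)$ with probability at least $7/8$. Moreover, $n\le C\log\Lambda$ and $N:=N_n\le C\Lambda^{2+\delta/2}$.

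The sampled times and positions do not depend on $z$. Once they are drawn, the values of $g$ are constants. Each $f_l(S,\cdot)$ is then a constant plus a sum of terms $\beta_j\max\{0,\cdot-y_j\}$ over its nodes, with $|\beta_j|\le2L$. The variable $z$ enters only through weights of the form
\begin{equation}\label{eq:weight}
 \exp\Bigl(\frac{\langle z,E^\top\Delta W\rangle}T-\frac{|z|^2\Delta t}{2T^2}\Bigr),
\end{equation}
where $\Delta W$ is a sampled increment over a time $\Delta t$. Consequently, $U_n(0,0)$ is an expression in $z$ over $\calD_*$ of cost $O(k'N)$.

\medskip\noindent\emph{Step 2. Clipping.}
Let $\ell=C_2\log(k'\Lambda)$. Apply $\pi_{e^\ell}$ to each sampled value of $g$ and to each coordinate of each $E^\top\Delta W$. Apply $\pi_\ell$ to each exponent in \eqref{eq:weight}. Call the resulting expression $\hat U(z)$.

Fix $z$ and condition on the sampled times. Each original exponent is Gaussian, with variance and absolute mean at most $B^2/T\le\log\Lambda$. Each coordinate of $E^\top\Delta W$ is centered Gaussian with variance at most $T$. Each sampled value of $g$ has the law of $g(W_T)$, with second moment at most $C\Lambda^2$. There are at most $Ck'\Lambda^3$ of these quantities. For large $C_2$, a union bound shows that no clipping is active with probability at least $7/8$. Hence
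\begin{equation}\label{eq:onepoint}
 \mathbb P\bigl(|\hat U(z)-u(0,Ez)|>\e/8\bigr)\le1/4\qquad\text{for each }|z|\le B.
\end{equation}
The weights are now at most $e^\ell$, and $|f_l|\le C\bar AM^{l/2}$. All constants and intermediate values are therefore bounded by $(k'\Lambda)^C$. With sums evaluated by balanced trees, each level has depth $O(\log(k'\Lambda))$. Thus every realization of $\hat U$ is $\lambda$-tame on the ball, with $\lambda=\lceil C\log^2(k'\Lambda)\rceil$.

\medskip\noindent\emph{Step 3. Uniform accuracy.}
Set $\rho=c\e2^{-3\lambda^2}/A$ with $c$ small. By Lemmas~\ref{lem:round} and~\ref{lem:basic}(ii), both $\hat U(z)$ and $u(0,Ez)$ change by at most $\e/8$ between points of the ball at distance at most $\rho$. The ball has a $\rho$-net with at most $(1+2B/\rho)^{k'}\le e^{Ck'\lambda^2}$ points.

Take the median of an odd number $r$ of independent copies of $\hat U$. By \eqref{eq:onepoint} and Hoeffding's inequality, its error at a given point exceeds $\e/8$ with probability at most $e^{-r/8}$. For a suitable $r\le Ck'\lambda^2$, its error is at most $\e/8$ on the whole net with probability at least $1/2$. The median is $1$-Lipschitz for the maximum norm. On this event, its error on the ball is therefore at most $3\e/8$.

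\medskip\noindent\emph{Step 4. Cost and precision.}
Batcher's sorting network \cite{Batcher} computes the median with $O(r\log^2r)$ minima and maxima, in depth $O(\log^2r)$. Substitute $z=E^\top x$. The resulting expression has error at most $5\e/8$ and cost at most
\[
 C(dk'+rk'N+r\log^2r)\le C\bigl(dk'+k'^2\Lambda^{2+\delta/2}\log^6(k'\Lambda)\bigr).
\]
It is $\lceil C\log^2(d\Lambda)\rceil$-tame on $\{|x|\le B\}$. By Lemma~\ref{lem:round}, rounding the inputs, constants and operations to $C\log^4(d\Lambda)$ bits adds an error of at most $\e/4$.

In case (i), $k'\le C\Lambda^2$, so the factor $\log^6(k'\Lambda)$ is at most $C\Lambda^{\delta/2}$. This gives the stated cost and size. In case (ii), that factor is at most $C(d\Lambda)^{\delta/2}$. The construction then takes $O(drN+r\log^2r)$ operations, draws and data evaluations, which is within the stated bound.
\end{proof}

\subsection{Lower bounds and space-dependent nonlinearities}

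\begin{lemma}\label{lem:packing}
There is an absolute constant $\rho_0$ with the following property. Let $\tau>0$ and $\rho=\min\{d,B^2/\tau\}\ge\rho_0$, and put $J=\lceil e^{\rho/200}\rceil$. There are points $x_1,\dots,x_J$ of norm $B$ and Lipschitz functions $h_\theta\colon\RR^d\to[-1,1]$, $\theta\in\{\pm1\}^J$, such that $\theta_jP_sh_\theta(x_j)\ge1/2$ for all $j$ and all $s\in[0,\tau]$.
\end{lemma}
\begin{proof}
Two independent uniform points of $d^{-1/2}\{\pm1\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. Since $J^2e^{-d/8}<1$, there are unit vectors $v_1,\dots,v_J$ with pairwise inner products at most $1/2$. Put $x_j=Bv_j$ and
\[
 b_j(y)=\pi_{[0,1]}\bigl(4\langle y,v_j\rangle/B-5/2\bigr),\qquad h_\theta=\max_{\theta_j=1}b_j-\max_{\theta_j=-1}b_j,
\]
where an empty maximum is zero. If $\max_i|\langle W_s,v_i\rangle|\le B/8$, then at $x_j+W_s$ the function $b_j$ equals $1$ and all other $b_i$ vanish. Hence $h_\theta(x_j+W_s)=\theta_j$. The complementary event has probability at most $2Je^{-\rho/128}\le1/4$.
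\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (ii), take $g=h_\theta$ from Lemma~\ref{lem:packing} with $\tau=T$. The $2^J$ solutions are at mutual distances at least $1$ on the ball, and \eqref{eq:count} applies.

For (i), let $\Pi$ be an orthogonal projection of rank $m\le d/2$, and put
\[
 g_\Pi(y)=\sin\frac{|\Pi y|^2-mT}{T\sqrt m}.
\]
Gaussian integration gives
\[
 P_Tg_\Pi(x)=\operatorname{Im}\Bigl[b_m\exp\frac{i|\Pi x|^2}{T(\sqrt m-2i)}\Bigr],\qquad
 b_m=e^{-i\sqrt m}\Bigl(1-\frac{2i}{\sqrt m}\Bigr)^{-m/2}=e^{-1}+O(m^{-1/2}).
\]
Thus, uniformly in $\Pi$ and $|x|\le B$,
\[
 P_Tg_\Pi(x)=\operatorname{Im}b_m+\frac{|\Pi x|^2}{eT\sqrt m}+O(m^{-1}).
\]
By Szarek's entropy estimate for Grassmannians \cite{Szarek}, there are an absolute $c_0>0$ and at least $2^{m(d-m)}$ projections of rank $m$ at mutual operator-norm distances at least $c_0$. For any two of them,
\[
 \sup_{|x|\le B}|P_Tg_\Pi-P_Tg_{\Pi'}|\ge\frac{c_0B^2}{eT\sqrt m}-\frac Cm\ge\frac{c_1}{\sqrt m},
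\]
provided $m\ge m_0(T,B)$. Choose $m=\lfloor\min\{d/2,(c_1/(3\e))^2\}\rfloor$. The distances then exceed $2\e$, and \eqref{eq:count} gives a size of at least $md/2-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xdep}]
Since $p=0$, both $u$ and $f(t,x,u)$ are bounded by $C$. Hence $|u(0,\cdot)-P_\tau u(\tau,\cdot)|\le C\tau$. Let $\tau$ be the largest power of $1/4$ not exceeding $\min\{1,T,\e/(2C)\}$, and put $h(y)=u(\tau,\sqrt\tau y)$. Then $P_\tau u(\tau,\cdot)(x)=P_1h(x/\sqrt\tau)$. Apply Theorem~\ref{thm:ball}(i) to the bounded terminal condition $h$, with zero nonlinearity, horizon $1$, radius $B/\sqrt\tau$ and accuracy $\e/2$. The corresponding $\Lambda$ is at most $e^{C/\e}$, and rescaling the input takes $d$ multiplications by a power of two. This proves the upper bound.

For the lower bound, apply Lemma~\ref{lem:packing} with $\tau=5\e\le T$. Take $g=0$ and $f(t,x,y)=\max\{0,1-t/\tau\}h_\theta(x)$. By \eqref{eq:mild}, $\theta_ju(0,x_j)\ge\tau/4$. The $2^J$ solutions are therefore at mutual distances at least $5\e/2$, and \eqref{eq:count} applies.
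\end{proof}

\section{Kolmogorov equations on the cube in finite precision}\label{sec:cube}

The unit cube has diameter $\sqrt d$, so the weights of Section~\ref{sec:ball} have exponentially large variance there. Instead, we replace the initial condition by a short sequence of explicit impulses.

Let $T>0$, $q\in[1,\infty)$, $p\ge0$ and $L,C_0,\kappa\ge1$. Let $f\colon\RR\to\RR$ be $L$-Lipschitz with $|f(0)|\le L$, and let $g$ be continuous with $|g(x)|\le C_0d^\kappa(1+|x|^p)$. Let $u$ be the solution of polynomial growth of
\[
 \partial_tu=\Delta u+f(u),\qquad u(0,\cdot)=g.
\]
These are the hypotheses of \cite[Theorem~4.1]{LY} without the H\"older condition. For $\e\in(0,1]$, put
\[
 \nu=\lceil\log(2d/\e)\rceil,\qquad Q=(2+d/\nu)^\nu.
\]

\begin{theorem}\label{thm:cube}
\textup{(i)} There is an expression $\Psi$ over $\calD_*$ with $\norm{u(T,\cdot)-\Psi}_{L^q([0,1]^d)}\le\e$ and $\Size(\Psi)\le Q^C$, where $C$ depends only on $T,q,p,L,C_0,\kappa$.

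\textup{(ii)} There are $c,\nu_0>0$, depending only on $T$, with the following property. If $d\ge\nu\ge\nu_0$, there is a $d$-Lipschitz function $g$ with $|g|\le d$ such that, for $f=0$, every expression $\Psi$ with $\norm{u(T,\cdot)-\Psi}_{L^1([0,1]^d)}\le\e$ has $\Size(\Psi)\ge Q^c$.
\end{theorem}

The data in (ii) satisfy all hypotheses of \cite[Theorem~4.1]{LY}, with $C_0=\kappa=1$ and H\"older exponent $1$.

\subsection{Sparse approximation after a short diffusion}

Let $Y$ be uniform on $[0,1]^d$ and independent of $W$, and let $\mu_t$ be the law of $Y+W_t$. By Jensen's inequality, $P_\tau$ is a contraction from $L^2(\mu_{t+\tau})$ to $L^2(\mu_t)$.

\begin{lemma}\label{lem:sparse}
There is $C_3=C_3(T)$ with the following property. Let $0\le t<t+\tau\le T$, $K=\lceil C_3/\tau\rceil$, $H\ge1$ and $\eta\in(0,1]$. For every continuous $h$ with $|h|\le H$, there is an expression $\varphi$ over $\calD_*$ with $|\varphi|\le H$ and
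\[
 \norm{P_\tau h-\varphi}_{L^2(\mu_t)}\le\tfrac14\norm h_{L^2(\mu_{t+\tau})}+\eta.
\]
Its cost and constants are bounded by $Z=\bigl(2^K\binom{d+K}KH/\eta\bigr)^C$, and its intermediate values at $y$ by $Z(1+|y|)$.
\end{lemma}
\begin{proof}
The measure $\mu_t$ is the $d$-fold product of a log-concave measure $\mu$ on $\RR$ with density $\varrho\le1$. Let $\mathcal P_0=\{\RR\}$. For $j\ge1$, let $\mathcal P_j$ consist of the dyadic intervals of length $2^{-j}$ in $[-2^j,2^j)$ and the two remaining half-lines. These partitions are nested, and $\mathcal P_j$ has at most $16^j$ cells.

On each cell of $\mathcal P_j$ of positive mass, the conditional variance of the coordinate is at most $C4^{-j}$. This is clear for $j=0$ and for bounded cells. For $t>0$, $z\ge2^j\ge2$ and $s\ge0$, the convolution formula gives
\[
 \varrho(z+s)\le e^{-s2^{j-1}/T}\varrho(z).
\]
The overshoot on the right half-line is therefore dominated by an exponential variable of mean $T2^{1-j}$. The left half-line is treated in the same way, and both have zero mass if $t=0$.

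Bobkov's inequality \cite{Bobkov} states that $\Var\psi(X)\le12\Var(X)\,\EE\psi'(X)^2$ for every real log-concave $X$. Let $E_j$ be conditional expectation given $\mathcal P_j$, and put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$. Applying the inequality on each cell gives, in $L^2(\mu)$,
\[
 \sum_{j\ge0}j\norm{\Delta_j\psi}^2=\sum_{j\ge0}\norm{\psi-E_j\psi}^2\le C\norm{\psi'}^2.
\]
For $\alpha\in\NN_0^d$, let $\Delta_\alpha=\Delta_{\alpha_1}\otimes\dots\otimes\Delta_{\alpha_d}$ and $|\alpha|=\sum_i\alpha_i$. These projections are mutually orthogonal and sum to the identity. Apply the last display in each coordinate of $F=P_\tau h$ and sum. With \eqref{eq:grad}, this gives
\[
 \sum_\alpha|\alpha|\norm{\Delta_\alpha F}_{L^2(\mu_t)}^2\le C\int|\nabla F|^2\dd\mu_t\le\frac C\tau\norm h_{L^2(\mu_{t+\tau})}^2.
\]
For $C_3=16C$, the sum $\sum_{|\alpha|\le K}\Delta_\alpha F$ is thus within $\frac14\norm h_{L^2(\mu_{t+\tau})}$ of $F$.

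This sum has $\binom{d+K}K$ terms. Each is a combination of at most $16^K$ indicators of boxes involving at most $K$ coordinates, with coefficients bounded by $2^KH$. Replace each one-dimensional indicator by a continuous piecewise linear function, with values in $[0,1]$ and slopes bounded by $1/\beta$, that differs from it on a set of length at most $2\beta$. Since $\varrho\le1$, the total change in $L^2(\mu_t)$ is at most $32^K\binom{d+K}KH\sqrt{2K\beta}$. Choose $\beta$ to make this equal to $\eta$. Finally apply $\pi_H$, which does not increase the error because $|F|\le H$. The stated bounds follow from this description.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

\begin{proof}[Proof of part \textup{(i)}]
The function $t\mapsto u(T-t/2,\cdot)$ satisfies \eqref{eq:mild} with horizon $2T$ and nonlinearity $f/2$. After relabeling, we may therefore use \eqref{eq:mild} and approximate $u(0,\cdot)$. Since $Q\ge2^\nu$, every fixed power of $2d/\e$ is at most $Q^C$.

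\medskip\noindent\emph{Step 1. Reduction to bounded data and $L^2$.}
Replace $g$ by $\pi_{H_0}\circ g$. By Lemma~\ref{lem:basic}(i), this changes $u(0,x)$ by at most $e^{LT}\EE[g(x+W_T)^2]/H_0$. This is at most $\e/2$ on the cube for some $H_0\le Q^C$. From now on $u$ denotes the new solution, so that $|u|\le H$ for some $1\le H\le Q^C$.

Let $q_*=\max\{2,q\}$. For any $\Phi$,
\[
 |u(0,\cdot)-\pi_H\circ\Phi|^{q_*}\le(2H)^{q_*-2}|u(0,\cdot)-\Phi|^2.
\]
Hence there is $\eta\in[Q^{-C},1]$ such that an $L^2([0,1]^d)$ error of $5\eta$ gives an $L^q$ error of at most $\e/4$ after clipping.

\medskip\noindent\emph{Step 2. Successive corrections.}
Choose an integer $J\le C\nu$ such that $2^{-J}H\le\eta$ and $e^{L\tau}\le5/4$, where $\tau=T/J$. Put $t_j=T-j\tau$ and $u_j=u(t_j,\cdot)$. Let $\mathcal S$ be the nonlinear solution map over a time $\tau$, so that $u_{j+1}=\mathcal Su_j$. For bounded continuous $h,h'$, the mild equation and Lemma~\ref{lem:basic}(i) give
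\begin{equation}\label{eq:squeeze}
 |\mathcal Sh-\mathcal Sh'-P_\tau(h-h')|\le(e^{L\tau}-1)P_\tau|h-h'|\le\tfrac14P_\tau|h-h'|.
\end{equation}

Set $v_0=0$. Given $v_j$ with $|u_j-v_j|\le3^jH$, let $\varphi_{j+1}$ be the expression of Lemma~\ref{lem:sparse} for $h=u_j-v_j$, time $t_{j+1}$ and bound $3^jH$. Define $v_{j+1}=\mathcal Sv_j+\varphi_{j+1}$. By \eqref{eq:squeeze}, $|u_{j+1}-v_{j+1}|\le3^{j+1}H$ and
\[
 \norm{u_{j+1}-v_{j+1}}_{L^2(\mu_{t_{j+1}})}\le\tfrac12\norm{u_j-v_j}_{L^2(\mu_{t_j})}+\eta.
\]
Consequently, $\norm{u(0,\cdot)-v_J}_{L^2([0,1]^d)}\le3\eta$. In each use of the lemma, $K\le C\nu$. The inequality $\binom{d+K'}{K'}\le(e(1+d/K'))^{K'}$, with $K'=\max\{K,\nu\}$, gives $Z\le Q^C$.

\medskip\noindent\emph{Step 3. Realization.}
On $(t_{j+1},t_j]$, let $v$ be the solution with value $v_j$ at time $t_j$, and put $v(0,\cdot)=v_J$. Concatenating the mild equations shows that $v$ satisfies \eqref{eq:weighted} with $a=0$ and
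\[
 G(t,y)=\sum_{j\ge1:\ t_j\ge t}\varphi_j(y+W_{t_j-t}).
\]
Both $v$ and $G$ are bounded by some $\bar A\in[1,Q^C]$. Apply Lemma~\ref{lem:mlp} with $\delta=1$ and $R=\bar A/\eta$ at each $y_0\in[0,1]^d$, using the same samples, and integrate. This gives
\[
 \EE\norm{U_n(0,\cdot)-v_J}_{L^2([0,1]^d)}^2\le\eta^2,\qquad N_n\le Q^C.
\]
With probability at least $3/4$, the $L^2$ error is at most $2\eta$. With probability at least $3/4$, all sampled Gaussian coordinates are bounded by $Q^C$. Fix an outcome with both properties.

Then $\pi_H\circ U_n(0,\cdot)$ is an expression over $\calD_*$ with $L^q$ error at most $\e/4$. Its cost, constants and intermediate values on the cube are bounded by $Q^C$. Its depth is at most its cost, so it is $\lceil Q^C\rceil$-tame. By Lemma~\ref{lem:round}, its constants can be rounded with an additional error of $\e/4$ and a resulting size of at most $Q^C$. Together with Step~1, this proves (i).
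\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
We use the original variables, in which $u(T,\cdot)=P_{2T}g$. All norms are over $[0,1]^d$. Let $1\le K\le d$ and $J=\binom dK$. For $S\subseteq\{1,\dots,d\}$ with $|S|=K$, put $\phi_S(x)=\prod_{i\in S}\sqrt2\cos(2\pi x_i)$. These functions are orthonormal, and $P_t\phi_S=e^{-2\pi^2Kt}\phi_S$. For $\theta\in\{\pm1\}^J$, set
\[
 \psi_\theta=J^{-1/2}\sum_S\theta_S\phi_S.
\]
By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of all sign vectors. Greedy selection therefore gives at least $e^{J/8}$ sign vectors with $\norm{\psi_\theta-\psi_{\theta'}}_2\ge1$ for every distinct pair.

Bonami's inequality \cite{Bonami} states that a multilinear polynomial $F$ of degree $K$ in independent uniform signs satisfies $\EE F^4\le9^K(\EE F^2)^2$. Apply it to the signs of the $\cos(2\pi x_i)$, conditionally on their absolute values. Since $\phi_S^2\le2^K$, we obtain $\norm{\psi_\theta}_4^4\le36^K$. With $H=4\cdot6^K$, it follows that
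\[
 \norm{\psi_\theta-\pi_H\circ\psi_\theta}_2\le\norm{\psi_\theta}_4^2/H\le1/4.
\]

Define $g_\theta=(d/H)P_1(\pi_H\circ\psi_\theta)$. Then $|g_\theta|\le d$, and $g_\theta$ is $d$-Lipschitz by \eqref{eq:grad}. Put $u_\theta=P_{2T}g_\theta$. On periodic functions, the orthogonal projection onto the span of the $\phi_S$ commutes with $P_t$. Hence, for distinct selected sign vectors,
\[
 \norm{u_\theta-u_{\theta'}}_2\ge\frac d{2H}e^{-2\pi^2K(2T+1)}.
\]
Since $|u_\theta-u_{\theta'}|\le2d$,
\[
 \norm{u_\theta-u_{\theta'}}_1\ge\frac{\norm{u_\theta-u_{\theta'}}_2^2}{2d}\ge de^{-C_4K},\qquad C_4=C_4(T)\ge2.
\]
Choose $K=\lfloor\nu/(2C_4)\rfloor$. As $d/(2\e)>e^{\nu-1}/4$, these distances exceed $2\e$ when $\nu\ge\nu_0$. By \eqref{eq:count}, one of the solutions requires size at least $J/8-1$. Finally, $d\ge\nu\ge4K$ gives $J\ge(d/K)^K\ge(2+d/\nu)^K$. Thus $J/8-1\ge Q^c$ for large $\nu_0$.
\end{proof}

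\section{Conclusion}

In the unit-cost model of \cite{LY}, finite expression data raise the cost of the MLP estimator by only a constant factor over the cost of its sampling. In finite precision, the size depends on the domain and on the nonlinearity. For nonlinearities independent of the space variable, it is polynomial on balls of radius $O(\sqrt{\log d})$. For nonlinearities $f(u)$, it is quasi-polynomial in $L^q$ on the cube. Space-dependent nonlinearities can force a size exponential in $\min\{d,1/\e\}$ even on a fixed ball. Two gaps remain. For bounded data on a fixed ball, our bounds match up to logarithms only when $d\ge\e^{-4-\delta}$. In Theorems~\ref{thm:xdep} and~\ref{thm:cube}, the constants in the exponents are not determined.

\end{document}
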